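# Limits of Response Surrogation for Selective Inference in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Response surrogation keeps the covariates of a quantile regression and replaces its responses, so that least-squares methods can be used. We ask how small the noise variance can be if the surrogate sample must be close in total variation to a Gaussian linear model. This is the condition under which all Gaussian selective procedures remain valid.

Consider $n$ observations, $p$ standard Gaussian covariates and $s$ nonzero coefficients, with $s\log(p\vee n)\log n=o(\sqrt n)$. The errors are independent of the covariates and have an unknown Lipschitz density that is at least $c$ at the $\tau$-quantile. We measure the minimax variance in units of the classical value $\tau(1-\tau)/c^2$. It equals one if $p=o(n)$. If $p/n\to\gamma\in(0,1)$, it is at least $1/(1-\gamma)$, and this is tight up to a factor logarithmic in $1/(1-\gamma)$. It is unbounded if $p\ge n$. If $p\ge n^{1+\kappa}$ for a fixed $\kappa>0$, it is
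$$
(2+o(1))\,\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)}\,\log(s\log p).
$$
The lower bounds cover every randomized surrogate that keeps the covariates. The constructions need no communication between machines.

## 1 Introduction

Inference after model selection is best understood in the Gaussian linear model. There, conditioning on the selection event gives exact intervals for the Lasso [13] and a general theory of optimal selective tests [7]. For other losses, the usual approach is to prove a central limit theorem for the statistics that a particular procedure uses. Wang, Panigrahi and He [24] do so for smoothed quantile regression, Liu and Panigrahi [15] for distributed generalized linear models, and Perry, Panigrahi and Witten [20] for penalized M-estimators.

Yuan, Teng and Zhou [25] take a different route for distributed quantile regression. Each machine replaces its responses by the surrogates of Chen et al. [4] and then runs a least-squares Lasso. Their Theorem 1 gives a Gaussian limit for the resulting statistics in fixed dimension, with noise variance $\tau(1-\tau)/f^2(0)$. The strongest version of this idea would make the whole surrogate sample Gaussian. Every exact Gaussian method would then apply, with any selection rule. We study when this is possible and what it costs.

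The question concerns Le Cam's deficiency [12] with the design held fixed. Grama and Nussbaum [9] and Cai and Zhou [3] obtain Gaussian approximations for smooth regression functions, at the inverse Fisher information and at the variance of the median, respectively. Lehmann [14] compares scalar location experiments. Entrywise transformations to Gaussian noise appear in average-case reductions [2,18]. The closest result is that of Lou, Bresler and Pananjady [16], who convert known Laplace noise to Gaussian noise. Applied to $n$ observations, their kernel gives a variance of order $\log n$. We know of no earlier lower bound showing that the variance must diverge when a transformation may use the design, the sparsity and all observations jointly.

This paper makes three contributions. First, we prove lower bounds for standard Gaussian covariates and any error density with a Lipschitz logarithm, even if that density is known. With a single nonzero coefficient, a constant variance is already impossible once $p\ge n$. When $p\ge n^{1+\kappa}$ and $s\log p\le n$, the total variation distance tends to one below an explicit multiple of $\log(s\log p)$. Second, for sub-Gaussian covariates and $s\log(p\vee n)\log n=o(\sqrt n)$, we construct a surrogate for an unknown Lipschitz density that matches the worst case of this bound, including its constant. Finally, a second construction attains a constant variance under the same sparsity condition when $p/n\to\gamma<1$. It requires Gaussian covariates if $\gamma>0$.

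Section 2 gives the setup. Section 3 states the lower bounds and Section 4 the constructions. Section 5 treats two examples from [25], and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Quantile Regression and Response Surrogate Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\beta\|_0$ for the number of nonzero entries, and $\preceq$ for the positive semidefinite order. The total variation distance between laws is $\mathrm{TV}$. The letter $G$ denotes a standard normal vector independent of the data, and $\bar\Phi$ is the upper normal tail. Constants $C$ may change from line to line and do not depend on $n$.

The model is
$$
Y=X\beta^*+\varepsilon,\qquad \|\beta^*\|_0\le s,\qquad s\ge1.
$$
The $n\times p$ matrix $X$ has i.i.d. rows $x_i^\top$ and columns $X_j$. The errors are i.i.d. and independent of $X$, with density $f$ and distribution function $F$. Here $n$ is the number of observations available for building the surrogate, so it is the local sample size when each machine works alone.

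**Assumption 1.** The density belongs to the class $\mathcal F$ of $L$-Lipschitz densities with $F(0)=\tau$ and $f(0)\ge c$. The constants $\tau\in(0,1)$, $c>0$ and $L\ge c^2/\min(\tau,1-\tau)$ are fixed.

**Assumption 2.** For a constant $c_0$, the rows have mean zero and covariance $\Sigma$ with eigenvalues in $[c_0^{-1},c_0]$, and $\mathbb E\exp\{(u^\top x_i)^2/c_0\}\le2$ for all unit vectors $u$.

**Assumption 3.** The quantity $R=s\log(p\vee n)$ satisfies $R\log n=o(\sqrt n)$.

The first two assumptions correspond to the density, tail and eigenvalue conditions of [25]. No irrepresentable condition is used. Assumption 3 is needed only for the constructions. Put
$$
\sigma_0^2=\frac{\tau(1-\tau)}{c^2},\qquad \chi=\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)}.
$$

Given a pilot estimate $\tilde\beta$ and an estimate $\hat f$ of $f(0)$, the surrogate response of [4,25] can be written as
$$
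x_i^\top\tilde\beta+\hat\sigma\psi_i,\qquad
\hat\sigma=\frac{\sqrt{\tau(1-\tau)}}{\hat f},\qquad
\psi_i=\frac{\tau-\mathbb I(Y_i\le x_i^\top\tilde\beta)}{\sqrt{\tau(1-\tau)}}. \tag{1}
$$
We call any measurable map $\tilde Y=\mathcal T(X,Y,U)\in\mathbb R^n$, with $U$ an independent random seed, a *response surrogate*. Its error at variance $\sigma^2$ is
$$
D_n(\mathcal T,\sigma;f)=\sup_{\|\beta^*\|_0\le s}\mathrm{TV}\{(X,\tilde Y),\,(X,X\beta^*+\sigma G)\}.
$$
A sequence $\sigma_n^2$ is *attainable for $f$* if some sequence of surrogates has $D_n\to0$. It is *attainable over $\mathcal F$* if one sequence of surrogates has $\sup_{f\in\mathcal F}D_n\to0$. Adding Gaussian noise shows that any larger variance is then also attainable.

The following elementary fact connects this criterion to selective inference.

**Proposition 1.** *Let $D=\mathrm{TV}\{(X,\tilde Y),(X,X\beta^*+\sigma G)\}$ and $\alpha\in(0,1)$.*

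*(a) Let a procedure return a selection outcome $\Gamma$, which may include $X$, and a confidence set for a target determined by $(\Gamma,\beta^*)$. Suppose that in the Gaussian model its coverage given $\Gamma$ is at least $1-\alpha$ on $\{\Gamma\in\mathcal S\}$. Then, on the surrogate data,*
$$
\mathbb E\big[\mathbb I(\Gamma\in\mathcal S)\{1-\alpha-\mathbb P(\text{cover}\mid\Gamma)\}_+\big]\le D.
$$

*(b) Some randomized confidence region of Gaussian level $1-\alpha$ has surrogate coverage at most $1-\alpha-\min(\alpha,1-\alpha)D$ at $\beta^*$. If $D\ge1-\alpha$, some such region has coverage at most $1-D$.*

Appendix A.1 contains the proof. When several machines build surrogates independently with a common $\sigma$, the distance for the pooled sample is at most the sum of the local distances.

## 3 Lower Bounds for Response Surrogates

In this section $x_i\sim\mathcal N(0,I_p)$, and $f$ is a fixed positive density whose logarithm is $B$-Lipschitz. This includes the Laplace, logistic and all Student densities. Define
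$$
\ell=-f'/f,\qquad I_f=\mathbb E\,\ell(\varepsilon_1)^2,\qquad
b_f=\min\{\operatorname{ess\,sup}\ell,\ \operatorname{ess\,sup}(-\ell)\}.
$$

**Theorem 1.** *For these covariates and errors, and any $s\ge1$, the following hold.*

*(a) If $p/n\to\gamma\in[0,1)$, every constant $\sigma^2$ attainable for $f$ satisfies*
$$
\sigma^2\ge\frac1{(1-\gamma)I_f}.
$$

*(b) If $\liminf p/n\ge1$, no constant is attainable for $f$.*

The proof is in Appendix A.2. The case $\gamma=0$ is the classical information bound. A factor $1/(1-\gamma)$ also occurs in the variance of M-estimators [5], where it comes from fitting $p$ coefficients and is present even for Gaussian errors. The factor in Theorem 1 is additional. It multiplies the noise variance, and it applies when $s=1$.

**Theorem 2.** *For the same covariates and errors, fix $\kappa>0$ and $\eta\in(0,2)$. Suppose that $p\ge n^{1+\kappa}$ and $s\log p\le n$. If*
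$$
\sigma_n^2\le(2-\eta)\,b_f^{-2}\log(s\log p),
$$
*then $\inf_{\mathcal T}D_n(\mathcal T,\sigma_n;f)\to1$.*

The proof, in Appendix A.3, compares the two models on a selection problem. Select the observations with the largest surrogate responses, and average their true values $x_i^\top\beta^*$. In a Gaussian model this average keeps growing as the selection becomes more extreme. With a bounded score, no selection rule can raise it above a fixed ceiling.

## 4 Gaussian Surrogates for Quantile Regression

Let $\rho_\tau(u)=u\{\tau-\mathbb I(u\le0)\}$. Take a fixed set of $n'$ pilot rows, where $n/\log n\le n'\le2n/3$, and let $\mathcal I$ be the remaining rows. The pilot $\tilde\beta$ minimizes the average of $\rho_\tau(Y_i-x_i^\top\beta)$ over the pilot rows, plus $\lambda_0\|\beta\|_1$. Here $\lambda_0=C_1\sqrt{\log(p\vee n)/n'}$, with $C_1$ large enough in terms of $c_0$.

With $h=n^{-1/3}$ and an independent $U_0$ uniform on $[0,1]$, set
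$$
\tilde f=\frac1{2h|\mathcal I|}\sum_{i\in\mathcal I}\mathbb I(|Y_i-x_i^\top\tilde\beta|\le h),\qquad
\hat f=\max\{c,\ n^{-1/4}\lfloor n^{1/4}\tilde f+U_0\rfloor\}.
$$
Let $f^\circ$ be defined like $\hat f$, with $f(0)$ in place of $\tilde f$. Random rounding, used as in [11], makes $\hat f$ essentially independent of the data.

**Proposition 2.** *Under Assumptions 1–3, uniformly in $f$ and $\beta^*$, we have $\|\tilde\beta-\beta^*\|^2=O_p(R/n')$ and $\mathbb P(\hat f\ne f^\circ)\to0$.*

The pilot rate is standard [1]. Appendix A.4 proves both claims under the present assumptions.

The variable $\psi_i$ in (1) takes the two values $-\sqrt{(1-\tau)/\tau}$ and $\sqrt{\tau/(1-\tau)}$. Let $T$ be the first time that a standard Brownian motion reaches either value, and let $\pi(t)=\mathbb P(T>t)$. Optional stopping gives $\mathbb ET=1$, and the reflection principle gives
$$
1-\pi(t)\le4\bar\Phi\{(\chi t)^{-1/2}\}\le2\min(1,\sqrt{\chi t})\,e^{-1/(2\chi t)}. \tag{2}
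$$

For each $i\in\mathcal I$, independently draw a Brownian path $W_i$ on $[0,\infty)$ conditioned on $W_i(T_i)=\psi_i$, where $T_i$ is its exit time. The surrogate (1) reads this path at time $T_i$. We will read it at other times. Put
$$
\delta_i=x_i^\top(\beta^*-\tilde\beta),\qquad \theta_i=\delta_if^\circ/\sqrt{\tau(1-\tau)}.
$$

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. Let $\tilde\beta$ be any pilot independent of the observations in $\mathcal I$, with $\|\tilde\beta-\beta^*\|=o_p(n^{-1/4})$. Condition on a $\sigma$-field that contains $(X,\tilde\beta,U_0)$ and is independent of $(\varepsilon_i)_{i\in\mathcal I}$. Then the paths are independent, and with probability tending to one the following hold for all $i\in\mathcal I$.*

*(a) The density of $W_i$ with respect to Wiener measure differs from one by at most $\min(1/2,C|\delta_i|)$.*

*(b) The path is a Brownian motion with an adapted drift. The drift is zero after $T_i$ and within $d_i$ of $\theta_i$ before $T_i$, where the $d_i$ are fixed by the conditioning and $\sum_id_i^2=o_p(1)$.*

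The proof is in Appendix A.5. Thus each residual sign supplies a nearly Gaussian observation of $\delta_i$ for a random length of time. The first construction reads every path so early that few have exited. Its two stages follow the localization scheme of Nussbaum [19].

> **Algorithm 1: Surrogate for arbitrary dimension**
>
> Set $v=2\chi\log R$ and $\sigma^2=v\sigma_0^2$.
>
> **Step 1.** Use the first half of the sample as pilot rows. Compute $\tilde\beta$, $\hat f$ and $\hat\sigma$.
>
> **Step 2.** For each row in the second half, draw $W_i$ and output
> $$\tilde Y_i=x_i^\top\tilde\beta+\hat\sigma vW_i(1/v)+\sqrt{v(\sigma_0^2-\hat\sigma^2)}\,G_i.$$
>
> **Step 3.** Compute the pilot at level $1/2$ from the pairs $(x_i,\tilde Y_i/\sigma)$ of the second half, and multiply it by $\sigma$. With this new pilot and the same $\hat\sigma$, apply Step 2 to the first half.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 attains $\sigma_n^2=2\chi\sigma_0^2\log R$ over $\mathcal F$.*

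The proof is in Appendix A.6.

When $p<n$, the paths that have not yet exited can stand in for those that have. Define
$$
\omega_\gamma(q)=\Big(\sqrt{q(1-\gamma)}-\sqrt{\gamma(1-q)}\Big)_+^2,\qquad
V(\gamma)=\Big\{\int_0^\infty\omega_\gamma(\pi(t))\,dt\Big\}^{-1}.
$$
Fix $v>V(\gamma)$. By Riemann approximation, we can choose $0=t_0<\dots<t_M$ and $0<g_j<\omega_\gamma(\pi(t_j))$ such that the step function $g(t)=g_j$ on $[t_{j-1},t_j)$ has integral $1/v$. Let
$$
S=X^\top X,\qquad \mathcal A(t)=\{i\in\mathcal I:T_i>t\},\qquad S(t)=\sum_{i\in\mathcal A(t)}x_ix_i^\top.
$$

> **Algorithm 2: Surrogate for $p<n$**
>
> Set $\sigma^2=v\sigma_0^2$.
>
> **Step 1.** Use $\lceil n/\log n\rceil$ pilot rows. Compute $\tilde\beta$ and $\hat\sigma$, and draw the paths.
>
> **Step 2.** Output zero unless $S$ is invertible and $S(t)\succeq g(t)S$ for all $t<t_M$. If both conditions hold, compute
> $$\hat u=v\int_0^{t_M}g(t)S(t)^{-1}\sum_{i\in\mathcal A(t)}x_i\,dW_i(t),\qquad Q=v^2\int_0^{t_M}g(t)^2S(t)^{-1}dt.$$
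>
> **Step 3.** Draw $\tilde Y\sim\mathcal N(X\tilde\beta+\hat\sigma X\hat u,\ \sigma^2I_n-\hat\sigma^2XQX^\top)$.

The integrands are piecewise constant, so both integrals are finite sums. The covariance in Step 3 is positive semidefinite because $Q\preceq vS^{-1}$ and $\hat\sigma\le\sigma_0$. Freezing coordinates at a boundary recalls the walk of Lovett and Meka [17]. Comparing a martingale with a Gaussian through its quadratic variation is an idea used in [6,10].

**Theorem 4.** *Suppose Assumptions 1–3 hold and $p/n\to\gamma\in[0,1)$. If $\gamma>0$, suppose also that the covariates are Gaussian. For every $v>V(\gamma)$, Algorithm 2 attains $v\sigma_0^2$ over $\mathcal F$. Moreover,*
$$
V(0)=1,\qquad V(\gamma)\le\frac{4\chi}{1-\gamma}\log\frac{32}{1-\gamma}.
$$

The proof is in Appendix A.7.

The asymmetric Laplace density $c\exp[-c\rho_\tau(x)/\{\tau(1-\tau)\}]$ belongs to $\mathcal F$. Its score equals $-c/\tau$ on the negative half-line and $c/(1-\tau)$ on the positive half-line. Hence $I_f^{-1}=\sigma_0^2$ and $b_f^{-2}=\chi\sigma_0^2$. Applying Theorems 1 and 2 to this density, and combining them with Theorems 3 and 4, gives the main result.

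**Corollary 1.** *For standard Gaussian covariates and under Assumption 3, the threshold for $\sigma^2/\sigma_0^2$ to be attainable over $\mathcal F$ is as follows.*

| Dimension | Threshold |
|---|---|
| $p/n\to0$ | $1$ |
| $p/n\to\gamma\in(0,1)$ | between $\frac1{1-\gamma}$ and $\frac{4\chi}{1-\gamma}\log\frac{32}{1-\gamma}$ |
| $\liminf p/n\ge1$ | unbounded, and at most $2\chi\log R$ |
| $p\ge n^{1+\kappa}$, with $\kappa>0$ fixed | $(2+o(1))\,\chi\log(s\log p)$ |

## 5 Examples

**Example I: Student errors.** The simulations in [25] use the $t_3$ density scaled to unit variance, $f(x)=2/\{\pi(1+x^2)^2\}$. Its score is $4x/(1+x^2)$, so $I_f=b_f=2$. At the median, the working variance of (1) is $\pi^2/16$. With standard Gaussian covariates, Theorem 1 shows that no response surrogate attains this variance once $\gamma>1-8/\pi^2\approx0.19$. In the regime of Theorem 2, the variance must be at least $(1/2-o(1))\log(s\log p)$, although the original errors have variance one.

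**Example II: the distributed Lasso.** Consider a central machine, indexed by $0$, and a fixed number $K$ of local machines. Suppose that each satisfies Assumptions 1–3 and that the covariates have a density. Every machine runs Algorithm 1, adding noise if needed to reach a common $\sigma$. Local machine $k$ then selects $E_k$ by the Lasso with a deterministic penalty. Put $E_0=E=\bigcup_{k\ge1}E_k$ and $d=|E|$. As in [25], we condition on the supports and subgradients, and here also on the designs.

Suppose first that the surrogates are exactly Gaussian, that $E$ contains the true support, and that the central machine has at least $d$ rows. Let $u_k=X_{E_k}^{(k)\top}\tilde Y^{(k)}$. By the Karush–Kuhn–Tucker conditions, the sign constraints are linear in $u_k$. The inactive subgradient depends on the responses only through the least-squares residual, which is independent of $u_k$.

Conditionally, $(u_0,\dots,u_K)$ is therefore a Gaussian vector restricted to a polyhedron. Before restriction, its mean is an injective linear function of $\beta_E^*$. The polyhedral lemma [13], applied to a coordinate of the generalized least-squares estimator based on this vector, gives an exact interval. It requires only the signs, the $u_k$ and the $d\times d$ local Gram matrices.

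For the actual surrogates, Proposition 1 now gives conditional coverage at least $1-\alpha-o_p(1)$ on the same selection outcomes. The protocol keeps the three rounds and $O(d^2)$ numbers per machine of [25], and it allows $p\gg n$.

## 6 Discussion

In the setting of Corollary 1, response surrogation can give a full reduction to the Gaussian linear model. The reduction loses nothing in minimax variance when $p=o(n)$, costs a constant factor when $p/n\to\gamma\in(0,1)$, and costs a diverging factor from $p=n$ onward. If machines build their surrogates separately, these thresholds refer to the local sample size.

The lower bounds do not show that the particular intervals of [25] fail, since one procedure may need only a few statistics to be nearly Gaussian. They also do not cover transformations that alter the covariates. The guarantee in Proposition 1 averages over selection outcomes, so it says nothing about an outcome whose probability is below $D$.

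We have not determined the exact threshold for $0<\gamma<1$, or its growth rate for $n\le p\le n^{1+o(1)}$. In particular, it remains open whether the factor $1/(1-\gamma)$ can be approached.

## Appendix

### A.1 Proof of Proposition 1

For (a), let $A\subseteq\mathcal S$ be the set of outcomes whose surrogate conditional coverage is below $1-\alpha$. The variable $\mathbb I(\Gamma\in A)\{1-\alpha-\mathbb I(\text{cover})\}$ ranges over an interval of length one. Its Gaussian mean is nonpositive, so its surrogate mean is at most $D$.

For (b), choose an event $A$ with Gaussian probability $a$ and surrogate probability $a+D$. Report $\mathbb R^p\setminus\{\beta^*\}$ with probability $\alpha+\min(\alpha,1-\alpha)(\mathbb I_A-a)$, and report $\mathbb R^p$ otherwise. If $D\ge1-\alpha$, then $a\le\alpha$, and we may instead exclude $\beta^*$ exactly on $A$. ∎

### A.2 Proof of Theorem 1

Write $N_m(y)$ for the sum of the $m$ largest entries of $y$. This function is convex and positively homogeneous. Suppose that $\sigma^2$ is attainable, and first let $0<\gamma<1$.

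*Step 1: a statistic.* Let $S=X^\top X$, $P=XS^{-1}X^\top$ and $H=nXS^{-1}$, so that $HX^\top=nP$. For a suitable $c_\gamma>0$, the event
$$
\mathcal G=\{\lambda_{\min}(S)\ge c_\gamma n,\ \max_j\|X_j\|^2\le2n,\ \max_{i,j}|X_{ij}|\le\log n\}
$$
has probability tending to one, by [23, Theorem 6.1] and Gaussian tail bounds. On this event $\|H\|^2\le n/c_\gamma$.

Fix $\mu,q\in(0,1)$ and put $m=\lceil qn\rceil$. Draw $\beta^*=\mu\xi e_J/\sqrt n$, where the sign $\xi$ and the index $J$ are independent and uniform. Let $w\in\{0,1\}^n$ mark the $m$ largest entries of $P\tilde Y$, with ties broken by index. Define
$$
Z=\mathbb I_{\mathcal G}\,\xi\,w^\top He_J/\sqrt n.
$$
Let $\mathbb E_0$ refer to the law in which $Y=\varepsilon$ and $(\xi,J)$ is independent of the data. Then
$$
\mathbb E_0Z=0,\qquad \mathbb E_0Z^2=\mathbb E_0\big[\mathbb I_{\mathcal G}\|H^\top w\|^2\big]/(np)\le C.
$$

*Step 2: its mean.* For a scalar $a$, let $u_a=f(\varepsilon_1-a)/f(\varepsilon_1)-1$. Since $|u_a|\le e^{B|a|}-1$, dominated convergence gives, as $a\to0$,
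$$
\mathbb Eu_a=0,\qquad \mathbb E\{u_a-a\ell(\varepsilon_1)\}^2=o(a^2),\qquad \mathbb E(1+u_a)^4\le1+Ca^2. \tag{3}
$$
Given $(X,\xi,J)$, the likelihood ratio against $\mathbb E_0$ is $\Lambda=\prod_i(1+u_i)$. The $u_i$ are independent variables of the above form, with shifts $a_i=(X\beta^*)_i$. On $\mathcal G$ we have $\sum a_i^2\le2\mu^2$ and $\max|a_i|\to0$.

Put $\varsigma=\sum_i\mathbb E_0u_i^2\le C\mu^2$, with expectations conditional on $(X,\xi,J)$. Products of distinct $u_i$ are orthogonal, so
$$
\mathbb E_0\Big(\Lambda-1-\sum_iu_i\Big)^2\le e^{\varsigma}-1-\varsigma\le C\mu^4.
$$
Write $\boldsymbol\ell=(\ell(\varepsilon_i))_{i\le n}$. By (3) and Cauchy–Schwarz,
$$
\mathbb EZ=\mathbb E_0Z\Lambda=\frac\mu p\,\mathbb E_0[\mathbb I_{\mathcal G}w^\top P\boldsymbol\ell]+O(\mu^2)+o(1), \tag{4}
$$
where the constant in $O(\mu^2)$ does not depend on $\mu$. Hölder's inequality and (3) also give
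$$
\mathbb E|Z|^{3/2}\le(\mathbb E_0Z^2)^{3/4}(\mathbb E_0\mathbb I_{\mathcal G}\Lambda^4)^{1/4}\le C.
$$

Direct calculation shows that (3) also holds for $\mathcal N(0,\sigma^2)$ errors. Both conclusions therefore apply to the Gaussian model with $\tilde Y=Y$. There the score vector is $G/\sigma$, and $w^\top PG=N_m(PG)$ under $\mathbb E_0$.

The two laws of $Z$ are within $D_n\to0$ in total variation. By uniform integrability, their means differ by $o(1)$. Use $w^\top P\boldsymbol\ell\le N_m(P\boldsymbol\ell)$ in (4), divide by $\mu$, and let $n\to\infty$ and then $\mu\to0$. This gives
$$
\sigma^{-1}\mathbb EN_m(PG)\le\mathbb EN_m(P\boldsymbol\ell)+o(n). \tag{5}
$$
The indicator of $\mathcal G$ was removed using $|N_m(Py)|\le\sqrt n\|y\|$ and Cauchy–Schwarz.

*Step 3: the two sides of (5).* Put $\bar N=\mathbb EN_m(G)$. The projection $P$ is rotation invariant, so $PG$ has a uniform direction independent of its norm. Thus
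$$
\mathbb EN_m(PG)=(\sqrt\gamma+o(1))\bar N.
$$

Given $\boldsymbol\ell\ne0$, write $P\boldsymbol\ell=\vartheta\boldsymbol\ell+y$ with $y\perp\boldsymbol\ell$. Then $\vartheta\in[0,1]$ has conditional mean $p/n$, and $\|y\|^2=\vartheta(1-\vartheta)\|\boldsymbol\ell\|^2$. If $\boldsymbol\ell=0$, set $y=0$. By concavity,
$$
\mathbb E\|y\|^2\le p(1-p/n)I_f.
$$
The conditional law of $y$ is rotation invariant in $\boldsymbol\ell^\perp$. If $G_\perp$ is the projection of $G$ onto that space, Jensen's inequality gives $\mathbb EN_m(G_\perp)\le\bar N$. Also $\mathbb E\|G_\perp\|\ge\sqrt{n-2}$. Since $|\ell|\le B$, it follows that
$$
\mathbb EN_m(P\boldsymbol\ell)\le Bm+\big\{\sqrt{\gamma(1-\gamma)I_f}+o(1)\big\}\bar N.
$$
The ratio $\bar N/m$ converges to the mean of a standard normal variable above its upper $q$-quantile. This limit diverges as $q\to0$. Hence (5) forces $\sqrt\gamma/\sigma\le\sqrt{\gamma(1-\gamma)I_f}$, which is the claim.

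*Step 4: the remaining cases.* For $\gamma=0$, compare $\beta^*=0$ with $\beta^*=e_1/\sqrt n$. The Hellinger affinities converge to $e^{-I_f/8}$ in the original model and to $e^{-1/(8\sigma^2)}$ in the Gaussian model. Affinity cannot decrease under a randomized map and is uniformly continuous in total variation. So $\sigma^2\ge1/I_f$.

For (b), fix $\gamma\in(0,1)$ and restrict $\beta^*$ to the first $\lfloor\gamma n\rfloor$ coordinates. The other columns are then independent noise and can be included in $U$. Apply (a) and let $\gamma\uparrow1$. ∎

### A.3 Proof of Theorem 2

After changing the signs of $Y$, $\beta^*$ and $\tilde Y$ if necessary, we may assume that $\ell\le b:=b_f$. It suffices to treat subsequences along which $s$ is bounded or tends to infinity. In the bounded case, replace $s$ by $1$ and $\eta$ by $\eta/2$. Thus we may assume that $s=1$ or $s\to\infty$. Here $R=s\log p\le n$.

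Put $\kappa'=\kappa/(1+\kappa)$, so that $n\le p^{1-\kappa'}$. Fix $q\ge8/\kappa'$ and $c_1\in(0,1]$ with $qB^2c_1\le\kappa'/8$. Set
$$
t=\sqrt{c_1\log p/n}\le1.
$$

**Lemma 1.** *Let $Y=tX_J+\varepsilon$, with $J$ uniform on $\{1,\dots,p\}$. There is a vector $\nu=\nu(Y)$ with entries in $[-Bt,bt]$ such that*
$$
\mathbb E\big\|\mathbb E[X_J-\nu\mid X,Y]\big\|_\infty=o(t),\qquad
\mathbb E\big\|\mathbb E[(X_J-\nu)(X_J-\nu)^\top\mid X,Y]\big\|\le C.
$$

*Proof.* Define
$$
\bar f(y)=\mathbb Ef(y-tG_1),\qquad \Lambda(z)=\prod_{i=1}^n\frac{f(Y_i-tz_i)}{\bar f(Y_i)}.
$$
Given $Y$, the function $\Lambda$ is the density of a product law with respect to $\mathcal N(0,I_n)$. Let $\nu$ be the mean of this law. Gaussian integration by parts gives
$$
\nu_i=t\,\frac{\mathbb E[(\ell f)(Y_i-tG_1)\mid Y]}{\bar f(Y_i)}\in[-Bt,bt].
$$
The covariance of this law is diagonal, with entries at most $\mathbb E[G_1^2e^{B|G_1|}]/\mathbb Ee^{-B|G_1|}$.

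The function $\log\Lambda$ is $Bt\sqrt n$-Lipschitz, and its Gaussian mean is nonpositive by Jensen's inequality. Gaussian concentration therefore yields
$$
\mathbb E[\Lambda(G)^{2q}\mid Y]^{1/(2q)}\le e^{qB^2nt^2}\le p^{\kappa'/8}. \tag{6}
$$

Let $\mathbb E_0$ refer to the law in which $X$ and $Y$ are independent and keep their marginals. The true joint law has density $p^{-1}\sum_j\Lambda(X_j)$ with respect to this law. The posterior probability of $J=j$ is proportional to $\Lambda(X_j)$. The normalizing sums cancel, so the two expectations in the lemma equal
$$
\mathbb E_0\Big\|\frac1p\sum_j\Lambda(X_j)(X_j-\nu)\Big\|_\infty
\quad\text{and}\quad
\mathbb E_0\Big\|\sum_jA_j\Big\|,
$$
where $A_j=p^{-1}\Lambda(X_j)(X_j-\nu)(X_j-\nu)^\top$.

Condition on $Y$. Each coordinate in the first expression is an average of $p$ independent centered variables. By (6) and Cauchy–Schwarz, these have $L^q$ norm at most $Cp^{\kappa'/8}$. The Marcinkiewicz–Zygmund inequality bounds the first expression by
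$$
Cn^{1/q}p^{-1/2+\kappa'/8}\le Cn^{-1/2}p^{-\kappa'/4}=o(t).
$$

For independent positive semidefinite $n\times n$ matrices, Tropp [21] gives
$$
\mathbb E\Big\|\sum_jA_j\Big\|\le2\Big\|\sum_j\mathbb EA_j\Big\|+C\log(2n)\,\mathbb E\max_j\|A_j\|.
$$
Given $Y$, the matrix $\sum_j\mathbb E_0A_j$ is the bounded diagonal covariance above. By (6),
$$
\mathbb E_0\max_j\|A_j\|\le Cnp^{-1+1/q+\kappa'/8}\le Cp^{-3\kappa'/4}.
$$
This proves the second bound. ∎

Now draw $\beta^*=t\sum_{l=1}^se_{J_l}$, with $J_1,\dots,J_s$ independent and uniform. This vector is $s$-sparse. Put $m=\lceil nR^{-1+\eta/8}\rceil$, so that $m\to\infty$ and
$$
mst^2\ge c_1R^{\eta/8}\to\infty.
$$
Let $w\in\{0,1\}^n$ mark the $m$ largest entries of $\tilde Y$, and define
$$
Z=\frac{w^\top X\beta^*}{mst^2}=\frac1{mst}\sum_{l=1}^sw^\top X_{J_l}.
$$

*The surrogate model.* Let $\mathcal H_l=\sigma(X,Y,U,J_1,\dots,J_l)$. Let $\mathcal K_l\supseteq\mathcal H_{l-1}$ be generated by $X,Y,U$ and all the indices except $J_l$. Given $\mathcal K_l$, the posterior of $J_l$ is that of Lemma 1 for the response $Y-t\sum_{l'\ne l}X_{J_{l'}}$. Denote the corresponding vector by $\nu^{(l)}$.

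The vector $w$ is $\mathcal H_0$-measurable and has $m$ entries equal to one. Conditioning first on $\mathcal K_l$ gives
$$
\mathbb E[w^\top X_{J_l}\mid\mathcal H_{l-1}]\le m(bt+r_l),
$$
where $r_l\ge0$ and $\mathbb Er_l=o(t)$ uniformly in $l$. The predictable part of $Z$ is therefore at most $b+o_p(1)$.

The second bound in Lemma 1 gives $\mathbb E\{w^\top(X_{J_l}-\nu^{(l)})\}^2\le Cm$. Also $|w^\top\nu^{(l)}|\le mBt$. Hence each martingale difference $w^\top X_{J_l}-\mathbb E[w^\top X_{J_l}\mid\mathcal H_{l-1}]$ has variance at most $Cm+2m^2B^2t^2$. When $s=1$ the second term can be omitted, because $\nu^{(1)}$ is $\mathcal H_0$-measurable. The martingale part of $Z$ thus has variance at most
$$
\frac C{mst^2}+\frac{2B^2\,\mathbb I(s>1)}s\to0.
$$
Uniformly over surrogates, we obtain
$$
Z\le b+o_p(1). \tag{7}
$$

*The Gaussian model.* Put $r=\|\beta^*\|$. The quantity $r^2/t^2-s$ counts ordered pairs $l\ne l'$ with $J_l=J_{l'}$, and its mean is at most $s^2/p=o(s)$. Hence $r^2/(st^2)\to1$ in probability. Also $st^2\le1$.

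Given $\beta^*$, the vector $G'=\tilde Y/\sqrt{r^2+\sigma_n^2}$ is standard normal, and
$$
X\beta^*=\frac{r^2}{\sqrt{r^2+\sigma_n^2}}\,G'+y.
$$
Here $y$ is independent of $G'$ and has i.i.d. centered normal entries of variance at most $r^2$. Its contribution to $Z$ is $O_p\{(mst^2)^{-1/2}\}=o_p(1)$.

Let $z_n=\sqrt{(2-\eta/2)\log R}$. Then $n\bar\Phi(z_n)/m=R^{\eta/8+o(1)}\to\infty$. With probability tending to one, at least $m$ entries of $G'$ exceed $z_n$, and so $w^\top G'\ge mz_n$. Consequently
$$
Z\ge b\sqrt{\frac{2-\eta/2}{2-\eta}}-o_p(1). \tag{8}
$$

By (7) and (8), the total variation distance between the two laws of $Z$ tends to one. This distance is at most the prior average of the distances between the two laws of $(X,\tilde Y)$, which is at most $D_n$. ∎

### A.4 Proof of Proposition 2

Let $M(\Delta)$ be the average of $\rho_\tau(\varepsilon_i-x_i^\top\Delta)-\rho_\tau(\varepsilon_i)$ over the pilot rows. Its subgradient at zero is an average of centered sub-Gaussian vectors. With probability tending to one, the sup norm of this subgradient is at most $\lambda_0/2$. On that event $M(\Delta)\ge-\lambda_0\|\Delta\|_1/2$. The convex set
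$$
\mathcal C=\{\Delta:M(\Delta)+\lambda_0(\|\beta^*+\Delta\|_1-\|\beta^*\|_1)\le0\}
$$
then lies in the cone $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. It contains $0$ and $\tilde\beta-\beta^*$.

For $\|\Delta\|=r$ below a fixed constant,
$$
\mathbb EM(\Delta)=\mathbb E\int_0^{x_1^\top\Delta}\{F(z)-\tau\}\,dz
\ge\frac c2\mathbb E(x_1^\top\Delta)^2-\frac L6\mathbb E|x_1^\top\Delta|^3\ge r^2/C.
$$
By symmetrization and contraction, the expected supremum of $|M-\mathbb EM|$ over points of the cone with norm $r$ is at most $Cr\sqrt{R/n'}$.

If $\|\tilde\beta-\beta^*\|>r$, then $\mathcal C$ contains a point of norm $r$. At that point $M\le\lambda_0\|\Delta\|_1\le Cr\sqrt{R/n'}$. Markov's inequality gives
$$
\mathbb P(\|\tilde\beta-\beta^*\|>r)\le C\sqrt{R/n'}/r+o(1).
$$
This proves the rate. By Assumption 3, the pilot error is $o_p(n^{-1/4})$.

Given $\tilde\beta$, the bias of $\tilde f$ is at most $C(h+\|\tilde\beta-\beta^*\|)$. Its variance is at most $C/(nh)$, since an $L$-Lipschitz density is bounded by $\sqrt L$. Thus $\tilde f-f(0)=o_p(n^{-1/4})$. Averaging over $U_0$ gives
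$$
\mathbb P(\hat f\ne f^\circ)\le\mathbb E\min\{1,n^{1/4}|\tilde f-f(0)|\}\to0.\qquad∎
$$

### A.5 Proof of Proposition 3

The conditional mean of $\psi_i$ is $a_i=\{\tau-F(-\delta_i)\}/\sqrt{\tau(1-\tau)}$. Since $f$ is Lipschitz and $|f^\circ-f(0)|\le n^{-1/4}$,
$$
|a_i|\le C|\delta_i|,\qquad |a_i-\theta_i|\le C(\delta_i^2+n^{-1/4}|\delta_i|).
$$
By Assumption 2 and the independence of the pilot,
$$
\sum_{i\in\mathcal I}|\delta_i|^j=O_p(n\|\tilde\beta-\beta^*\|^j)=o_p(n^{1-j/4}),\qquad j=1,2,4. \tag{9}
$$
In particular, $\max_i|\delta_i|=o_p(1)$.

Under Wiener measure, $W(T)$ takes two values and has mean zero and variance one. The law on these two values with mean $a_i$ has relative density $1+a_iW(T)$. This is therefore the density of the whole path $W_i$. Since $|W(t)|\le\sqrt\chi$ for $t\le T$, part (a) follows.

The density process is $1+a_iW(t\wedge T)$. By Girsanov's theorem, the drift is
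$$
\frac{a_i\,\mathbb I(t<T_i)}{1+a_iW_i(t\wedge T_i)}.
$$
Part (b) follows with $d_i=C(\delta_i^2+n^{-1/4}|\delta_i|)$, using (9). ∎

### A.6 Proof of Theorem 3

Here and in A.7 we take arbitrary sequences of $f\in\mathcal F$ and $\beta^*$, which gives uniformity. By Proposition 2, we may replace $\hat f$ by $f^\circ$ and condition on $U_0$. Then $\hat\sigma$ is deterministic and $\theta_i=\delta_i/\hat\sigma$.

We use the following consequence of Girsanov's theorem. For two Brownian laws with bounded adapted drifts, the Kullback–Leibler divergence of the first from the second is half the integrated squared difference of the drifts, averaged under the first.

Consider Step 2 with any independent pilot satisfying
$$
\|\tilde\beta-\beta^*\|^2=O_p(vR/n). \tag{10}
$$
Since $v=O(\log n)$, Proposition 3 applies. Also $\sum_i\theta_i^2=O_p(vR)$ by (9).

Compare the paths on $[0,1/v]$ with independent Brownian motions having constant drifts $\theta_i$. By Proposition 3 and (2), with probability tending to one the conditional divergence is at most
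$$
\frac1{2v}\sum_id_i^2+\frac3{4v}\{1-\pi(1/v)\}\sum_i\theta_i^2
=o_p(1)+O_p(v^{-3/2}R^{-1}\cdot vR)=o_p(1).
$$
Under the comparison law, the outputs are independent $\mathcal N(x_i^\top\beta^*,\sigma^2)$ variables. By Pinsker's inequality, the actual outputs are within $o_p(1)$ of this law in conditional total variation. Bounded convergence turns this into a bound on the joint distance.

The first pilot satisfies (10). At a cost of $o(1)$, we may therefore replace the surrogates of the second half by $x_i^\top\beta^*+\sigma G_i$, with $G$ independent of $X$ and of the first half.

After this replacement, the pilot in Step 3 is independent of the first half. Proposition 2, applied to standard normal errors at level $1/2$, shows that it satisfies (10). Apply the preceding argument to the first half, conditioning on $X$ and on the surrogates of the second half. This proves the joint approximation. ∎

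### A.7 Proof of Theorem 4

For a set $A$ of rows, let $X_A$ be the corresponding submatrix and $S_A=X_A^\top X_A$. The function $\omega_\gamma$ is the lower edge of Wachter's law [22]. We need a version with an exponential probability bound.

**Lemma 2.** *Under the covariate conditions of Theorem 4, let $0<g<\omega_\gamma(q)$. There is $\epsilon>0$ such that, for large $n$ and every fixed $A$ with $|A|\ge(q-\epsilon)n$,*
$$
\mathbb P(S_A\succeq gS)\ge1-4e^{-\epsilon n}.
$$

*Proof.* If $\gamma=0$, then $g<q$. For any fixed $a>0$, sub-Gaussian covariance concentration [23, Theorem 6.5] places both $S_A/|A|$ and $S/n$ between $(1-a)\Sigma$ and $(1+a)\Sigma$, except with exponentially small probability. A small enough $a$ gives the claim.

For Gaussian covariates we may take $\Sigma=I_p$ by congruence. It suffices to show that
$$
Z=\min_{\|z\|=1}\big\{\sqrt{1-g}\,\|X_Az\|-\sqrt g\,\|X_{A^c}z\|\big\}
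$$
is nonnegative. Let $\Xi$ be a $k\times p$ standard Gaussian matrix and $\phi$ a continuous function on the unit sphere. The Gordon and Slepian comparisons [8] give
$$
\begin{aligned}
\mathbb E\min_z\{\|\Xi z\|+\phi(z)\}&\ge\sqrt{k-1}+\mathbb E\min_z\{G^\top z+\phi(z)\},\\
\mathbb E\max_z\{\|\Xi z\|+\phi(z)\}&\le\sqrt k+\mathbb E\max_z\{G^\top z+\phi(z)\}.
\end{aligned}
$$
Apply the first to $X_A$ given $X_{A^c}$, and then the second to $X_{A^c}$. The two resulting linear terms combine into one standard normal vector in $\mathbb R^p$. Hence
$$
\mathbb EZ\ge\sqrt{(1-g)(|A|-1)}-\sqrt{g(n-|A|)}-\sqrt p.
$$

The hypothesis says that $\arcsin\sqrt g<\arcsin\sqrt q-\arcsin\sqrt\gamma$. It follows that $\sqrt{(1-g)q}-\sqrt{g(1-q)}>\sqrt\gamma$. For small $\epsilon$, the mean of $Z$ is therefore at least a positive multiple of $\sqrt n$. Since $Z$ is $1$-Lipschitz in the entries of $X$, Gaussian concentration completes the proof. ∎

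*Step 1: the check in Algorithm 2 succeeds.* By Proposition 3(a), we can couple the paths with $n$ independent standard Brownian motions that are independent of $X$. Path $i\in\mathcal I$ then differs from its counterpart with conditional probability at most $C|\delta_i|$. By (9), only $o_p(n^{3/4})$ paths differ.

Let $\mathcal A^0(t)$ be the set of coupled paths that have not exited by time $t$. This set is independent of $X$, and $|\mathcal A^0(t)|/n\to\pi(t)$ in probability. With probability tending to one, $\mathcal A(t)\supseteq\mathcal A^0(t)\setminus N$ for all $t$, where $N$ consists of the pilot rows and the differing paths and $|N|\le2n/\log n$.

There are $e^{o(n)}$ sets of this size. Condition on the coupled paths, apply Lemma 2, and take a union bound over these sets and over $j\le M$. This shows that $S(t_j)\succeq g_jS$ for all $j$, with probability tending to one. The matrix $S(t)$ decreases with $t$, and $S$ is invertible with probability tending to one. Hence the check succeeds with probability tending to one.

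*Step 2: the output is Gaussian.* Replace the path law on $[0,t_M]$ by the law with drifts $\theta_i\mathbb I(t<T_i)$. The conditional divergence is at most $t_M\sum_id_i^2/2=o_p(1)$. So the check still succeeds with probability tending to one.

Condition on $\tilde\beta$ and on a design with $S$ invertible. Let $\zeta$ be the first time at which $S(t)\succeq g(t)S$ fails, or $t_M$ if it never fails. This is a stopping time. Define
$$
\bar u=v\int_0^\zeta g(t)S(t)^{-1}\sum_{i\in\mathcal A(t)}x_i\{dW_i(t)-\theta_i\,dt\},\qquad
\bar Q=v^2\int_0^\zeta g(t)^2S(t)^{-1}dt.
$$
Then $\bar u$ is the terminal value of a continuous martingale, and its quadratic variation is $\bar Q\preceq vS^{-1}$. Draw
$$
Y'\sim\mathcal N(X\beta^*+\hat\sigma X\bar u,\ \sigma^2I_n-\hat\sigma^2X\bar QX^\top).
$$
For $z\in\mathbb R^n$ and $y=\hat\sigma X^\top z$,
$$
\mathbb Ee^{\mathrm iz^\top Y'}=e^{\mathrm iz^\top X\beta^*-\sigma^2\|z\|^2/2}\;\mathbb Ee^{\mathrm iy^\top\bar u+y^\top\bar Qy/2}.
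$$
The last expectation is the mean of a bounded exponential martingale, so it equals one. Thus $Y'\sim\mathcal N(X\beta^*,\sigma^2I_n)$ exactly.

Finally, $\sum_{i\in\mathcal A(t)}x_i\theta_i=S(t)(\beta^*-\tilde\beta)/\hat\sigma$ and $v\int g=1$. On $\{\zeta=t_M\}$ we therefore have $\hat u=\bar u+(\beta^*-\tilde\beta)/\hat\sigma$ and $Q=\bar Q$. On this event we can take $\tilde Y=Y'$, which proves attainability.

*Step 3: the bounds on $V$.* At $\gamma=0$, the integral defining $V$ is $\int_0^\infty\pi(t)\,dt=\mathbb ET=1$. In general, for $t\le[2\chi\log\{32/(1-\gamma)\}]^{-1}$, inequality (2) gives $1-\pi(t)\le(1-\gamma)/16$. For such $t$,
$$
\omega_\gamma(\pi(t))\ge(1-\gamma)(\sqrt{15}-1)^2/16\ge(1-\gamma)/2.
$$
Integrating over this range gives the stated bound. ∎
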